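\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\One}{\textsc{One}}
\newcommand{\All}{\textsc{All}}
\newcommand{\Peak}{\textsc{Peak}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\title{Optimal play with many coins in the all-heads game\\
  for every $p<\frac12$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In each round of the all-heads game a player flips all remaining
  coins and must set aside at least one head.  She loses if there is
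  none, and wins when no coin is left.  Let $w_n$ be the optimal
  winning probability with $n$ coins of heads probability $p=1-q$.
  For every fixed $p\in(0,\frac12)$ we determine the shape of
  $n\mapsto w_n$ for all sufficiently large~$n$.  The local maxima lie
  at $N_k=A\lambda^k+O(\lambda^{k/2})$, where $A>0$ and $\lambda>1/q$
  solves
  $\lambda^\lambda(\lambda-1)^{1-\lambda}(p/q)^{\lambda-1}=q^{-1/q}$.
  For large~$k$ the sequence falls for a bounded number of steps
  after~$N_k$ and then rises to the next, lower, maximum.  Hence, when
  many tails show, it is optimal to keep $N_k$ coins for the smallest
  $N_k$ within reach, and to set aside one head if none is within
  reach.  Exceptions can occur only when the number of tails lies a
  bounded distance above some~$N_k$.  No strategy is optimal for two
  different values of $p<\frac12$, and
  $\limsup_n|w_n-\lim_m w_m|^{1/n}=p+q^{1+1/q}$.  The proof rests on a
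  rule of signs for the nonlinear Bellman equation.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{A note on authorship and verification.}
This text was written by an AI system.  Its proofs have not been
formalized, and none of them depends on a computer calculation.

\subsection{The game}

A player holds $n$ independent coins, each showing heads with
probability~$p$ and tails with probability $q:=1-p$.  She flips them
all.  If $j$ coins show tails and $j<n$, she sets aside as many heads
as she likes, but at least one.  Thus she \emph{keeps}
$m\in\{j,\dots,n-1\}$ coins for the next round.  She loses if $j=n$,
and she wins on reaching $m=0$.  A \emph{strategy} specifies $m$ for
every position $(n,j)$.  It is \emph{optimal} if it maximises the
winning probability from every~$n$.  The two extreme strategies are
\All, which keeps $m=j$ coins, and \One, which keeps $m=n-1$ coins
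unless it can win at once.

\paragraph{Relation to prior work.}
The problem goes back to a question of Breitner~\cite{Breitner} about
dice.  Van~Doorn~\cite{vanDoorn} replaced the dice by coins and
maximised the expected number $v_n$ of heads.  He found the optimal
strategy for $p\ge\frac12$.  For $p<\frac12$ he showed that $n-v_n$
converges and that $v_n<v_{n-1}+1$ infinitely often.  He conjectured
that optimal play is then ``infinitely complex''
(\cite[\S10]{vanDoorn}, as quoted in \cite[Remark~4.12]{Pf}).

Pfaffelhuber~\cite{Pf} studied the all-heads objective.  He proved
that \One{} is optimal for all $p\ge\frac12$, a fact he traces to a
remark in~\cite{vanDoorn}.  Below the fair coin he expanded the value,
for fixed~$n$, to first order in $\frac12-p$.  To that order there is
no local maximum in~$n$.  His computations for $n\le20$ do show local
maxima at $p=0.42$ and $p=0.45$, and decreasing sequences at $p=0.25$
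and $p=0.35$.  The behaviour for fixed $p<\frac12$ and large~$n$ is
left open there, and it is the subject of this paper.

Strategy \All{} wins exactly when $n$ geometric random variables take
every value between~$1$ and their maximum; see Hitczenko and
Knopfmacher~\cite{HK} for such gap-free samples.  Our main tool is the
classical variation-diminishing property of totally nonnegative
matrices~\cite{Pinkus}.  The idea of controlling a nonlinear equation
with memory by counting sign changes is borrowed from the theory of
delay equations; see Mallet-Paret~\cite{MP}.

\subsection{The Bellman equation and its peaks}

The optimal winning probability $w_n=w_{n,p}$ satisfies $w_0=1$ and
\begin{equation}\label{eq:bellman}
  w_n=\sum_{j=0}^{n-1}P_n(j)\max_{j\le m<n}w_m,
  \qquad P_n(j):=\binom nj q^jp^{n-j};
\end{equation}
see \cite[Definition~1.1]{Pf}.

\begin{definition}
  An index $n\ge1$ is a \emph{peak} if $w_{n-1}<w_n\ge w_{n+1}$.  For
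  $0<p<\frac12$ let $\lambda=\lambda(p)$ be the solution in
  $(1/q,\infty)$ of
  \begin{equation}\label{eq:lambda}
    \frac{\lambda^\lambda}{(\lambda-1)^{\lambda-1}}
    \Bigl(\frac pq\Bigr)^{\lambda-1}=q^{-1/q}.
  \end{equation}
  It exists and is unique by Lemma~\ref{lem:phi}.
\end{definition}

\begin{theorem}[Shape of the value sequence]\label{thm:main}
  Fix $p\in(0,\frac12)$.  Then $w_n$ converges to a limit $W>0$, and
  the peaks form an infinite sequence $N_1<N_2<\cdots$.  There are
  constants $A>0$ and $\ell\in\mathbb N$, depending on~$p$, such that
  for all sufficiently large~$k$:
  \begin{enumerate}[\rm(i)]
  \item $N_{k+1}=\lambda N_k+O(\sqrt{N_k})$ and
    $N_k=A\lambda^k+O(\lambda^{k/2})$.
  \item For some $\ell_k\in\{1,\dots,\ell\}$,
    \[
      w_{N_k}\ge w_{N_k+1}>\dots>w_{N_k+\ell_k}
      \le w_{N_k+\ell_k+1}<\dots<w_{N_{k+1}}.
    \]
  \item $w_n<w_{N_k}$ for all $n\ge N_k+2$, and
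    $w_{N_k}-W=q^{N_k/q+O(\sqrt{N_k})}$.
  \end{enumerate}
  Moreover,
  \begin{equation}\label{eq:rate}
    \limsup_{n\to\infty}|w_n-W|^{1/n}=p+q^{1+1/q}.
  \end{equation}
\end{theorem}

In particular, however small $p$ is, $w_{n+1}>w_n$ for all but
$O(\log x)$ of the indices $n\le x$.

\subsection{Strategy \Peak}

In position $(n,j)$ with $j>N_1$, let $N^-<j\le N^+$ be the two
neighbouring peaks.  Strategy \Peak{} keeps $\min(N^+,n-1)$ coins.  It
moves to the smallest peak within reach, and it follows \One{} if no
peak is within reach.

\begin{corollary}[Optimal play]\label{cor:play}
  Fix $p\in(0,\frac12)$.
  \begin{enumerate}[\rm(i)]
  \item There are constants $j_0$ and $\ell$, depending on~$p$, such
    that the following holds for $j_0\le j<n$.  The move of \Peak{} is
    optimal unless $j=N^-+1$ or $n\le N^-+\ell$.  In these two cases
    the move of \Peak{} or that of \All{} is optimal.
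  \item Started from $n$ coins, every optimal strategy sets aside more
    than one coin in at most $O(\log n)$ rounds.
  \item No strategy that is optimal for $p$ is optimal for another
    value $p'\in(0,\frac12)$.
  \end{enumerate}
\end{corollary}

Part~(iii) is one precise sense in which optimal play is infinitely
complex.  A single strategy serves all $p\ge\frac12$, whereas below
$\frac12$ the value of $p$ can be read off from the strategy.

Here is the informal reason for~\eqref{eq:lambda}.  A player above a
peak~$N$ is likely to get a chance of moving to it once she has about
$N/q$ coins.  Until then her risk of losing is about $q^{N/q}$.  So
the chance of reaching $N$ directly from $t$ coins is worth about
$q^{N/q}P_t(N)$, while a round with $t$ coins carries the risk~$q^t$.
For large~$t$ the risk is the greater, and the two balance at
$t=\lambda N$.  The main difficulty is to show that this regime is
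entered for \emph{every}~$p$.  A priori, the contributions of many
earlier states could cancel the risk $q^t$ almost exactly, or several
geometric sequences of peaks could be interlaced.

\subsection{Outline}

Section~\ref{sec:targets} contains a priori bounds.  In
Section~\ref{sec:signs} we subtract an explicit reference sequence and
prove a rule of signs for the difference.  This rule is used to
exclude cancellation in Section~\ref{sec:cancel} and interlacing in
Section~\ref{sec:location}.  Section~\ref{sec:shape} completes the
proofs.  Section~\ref{sec:numerics} gives some numerical values, and
Section~\ref{sec:discussion} lists what remains open.

\section{Targets and a priori bounds}\label{sec:targets}

From now on $p\in(0,\frac12)$ is fixed.  The letters $c,C$ denote
positive constants that depend only on~$p$ and may change from line to
line.  Intervals of indices consist of integers.  Let $J_t$ be a
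random variable with law $P_t$, and write
$\cP h(t):=\sum_{j\le t}P_t(j)h(j)$.  We often use Hoeffding's
inequality: each of $\PP(J_t\ge qt+x)$ and $\PP(J_t\le qt-x)$ is at
most $e^{-2x^2/t}$ for $x\ge0$.

\subsection{The constant \texorpdfstring{$\lambda$}{lambda}}

Put
\[
  r:=1-p/q,\qquad \theta:=q^{1/q}.
\]
Then $p+qr=q$, and $0<r<\theta<q$ by Bernoulli's inequality.  For
$\alpha\in[0,1]$ let
\[
  \varphi(\alpha):=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)
  +(1-\alpha)\log(p/q)+\alpha\log\theta .
\]
Stirling's formula gives, uniformly in $0\le j\le t$,
\begin{equation}\label{eq:stirling}
  \theta^jP_t(j)=q^t\exp\bigl(t\varphi(j/t)+O(\log t)\bigr).
\end{equation}
We also note that, for $j\le t$,
\begin{equation}\label{eq:ratio}
  \frac{P_{t+1}(j)}{P_t(j)}=\frac{p}{1-j/(t+1)},
\end{equation}
which is less than $q$ exactly when $j/(t+1)<r$.

\begin{lemma}\label{lem:phi}
  Equation~\eqref{eq:lambda} has a unique solution $\lambda>1/q$.  It
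  satisfies $\lambda>1/r$ and is strictly increasing in~$p$.  The
  function $\varphi$ is positive exactly on $(1/\lambda,q)$, and
  $\varphi'(1/\lambda)>0$.
\end{lemma}

\begin{proof}
  Equation~\eqref{eq:lambda} says that $\varphi(1/\lambda)=0$.  The
  function $\varphi$ is strictly concave, with
  $\varphi(0)=\log(p/q)<0$, $\varphi(r)=r\log(\theta/r)>0$ and
  $\varphi(q)=0$.  This gives everything except monotonicity in~$p$.
  For $\alpha<r$,
  \[
    \partial_p\varphi(\alpha)
    =\frac{1-\alpha}{pq}-\frac{\alpha(1-\log q)}{q^2}
    >\frac{1-q(1-\log q)}{q^2}>0 .
  \]
  So the zero $1/\lambda$ strictly decreases in~$p$.
\end{proof}

\subsection{Targets}

\begin{definition}
  Let $H(j):=\sup_{m\ge j}w_m$.  An index $m$ is a \emph{target} if
  $w_m=H(m)$.
\end{definition}

\begin{lemma}\label{lem:targets}
  The limit $W=\lim_n w_n$ exists and is positive.  There are
  infinitely many targets, and $H(j)=w_m$ for the first target
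  $m\ge j$.
\end{lemma}

\begin{proof}
  By~\eqref{eq:bellman}, $w_t\ge(1-q^t)w_{t-1}$.  So
  $w_t/\prod_{i=1}^t(1-q^i)$ is nondecreasing and bounded, which gives
  the first claim.  Fix $j$ and put $\bar w_t:=\max_{j\le s\le t}w_s$.
  For $t>j$,
  \[
    w_t\le\PP(J_t<j)+(1-q^t)\bar w_{t-1}.
  \]
  Since $\PP(J_t<j)=O(t^jp^t)=o(q^t)$, we have $w_t<\bar w_{t-1}$ for
  large~$t$.  Hence the supremum $H(j)$ is attained, and the remaining
  claims follow.
\end{proof}

Put $M(j):=H(j)-W$.  This sequence is nonnegative and nonincreasing.

Let $m$ be a target, and put $z_t:=w_m-w_t\ge0$ for $t\ge m$.  For
$j\le m<t$ the maximum in~\eqref{eq:bellman} equals $H(j)$.  Hence,
for $t>m$,
\begin{equation}\label{eq:z}
  z_t=q^tw_m-B_t+\sum_{m<j<t}P_t(j)\min_{j\le s<t}z_s,
  \qquad B_t:=\sum_{j<m}P_t(j)\bigl(H(j)-w_m\bigr)\ge0 .
\end{equation}
In particular,
\begin{equation}\label{eq:z-upper}
  z_t\le q^tw_m+\PP(J_t>m)\,z_{t-1}.
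\end{equation}

\begin{lemma}[A priori bounds]\label{lem:apriori}
  There is a constant $C_0$ such that, for every target $m\ge1$ and
  all $t\ge m$,
  \[
    z_t\le
    \begin{cases}
      2q^t&\text{if } t\le m/q-C_0\sqrt m,\\
      \theta^me^{C\sqrt m}&\text{otherwise.}
    \end{cases}
  \]
  Moreover, $M(j)\le\theta^je^{C\sqrt j}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
  Choose $C_0$ so that $\PP(J_t>m)\le q/2$ in the first range.  The
  first bound follows from~\eqref{eq:z-upper} by induction.  The
  second follows by summing $z_t-z_{t-1}\le q^t$ from there on.
  Letting $t\to\infty$ gives $M(m)\le\theta^me^{C\sqrt m}$.  For
  general~$j$, pass to the first target $m\ge j$ and use that this
  bound is eventually decreasing in~$m$.
\end{proof}

\section{A reference sequence and a rule of signs}\label{sec:signs}

\subsection{The reference sequence}

As long as $w$ is decreasing, \eqref{eq:bellman} is the linear
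equation $(1+q^t)w_t=\cP w(t)$.  We construct a decreasing solution of
this equation up to a small error.  What matters is that the error is
a \emph{positive} combination of exponentials with bases below~$p$.

Let $Y$ be the multiset of the numbers $p\sum_{i\ge1}n_iq^{-i}$, where
$(n_i)$ runs through the finitely supported sequences of nonnegative
integers.  With the convention $0^0=1$, define the finite sum
\begin{equation}\label{eq:R}
  R(t):=\sum_{y\in Y,\;y\le1}(1-y)^t,
\end{equation}
and put
\[
  \rho(t):=W\bigl(R(t)-1\bigr),\qquad
  \psi(t):=W\bigl((1+q^t)R(t)-\cP R(t)\bigr).
\]

\begin{lemma}\label{lem:R}
  We have $Wr^t\le\rho(t)\le Cr^t$ and $\rho(t)-\rho(t+1)\ge cr^t$.
  Moreover, $\psi(t)=W\sum_i\sigma_i^t$ for finitely many numbers
  $\sigma_i\in[0,p)$, at least one of which is positive.
\end{lemma}

\begin{proof}
  The element $0$ occurs once in~$Y$, and the smallest positive
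  element is $p/q=1-r$.  This gives the bounds on~$\rho$.
  Distinguishing $n_1=0$ from $n_1\ge1$ shows that the multiset $qY$
  is the disjoint union of $Y$ and $p+qY$.  Therefore
  \[
    \cP R(t)=\sum_{y\le1}(1-qy)^t
    =\sum_{y\le q}(1-y)^t+q^t\sum_{y\le r}(1-y)^t,
  \]
  and so
  \[
    \psi(t)/W=\sum_{q<y\le1}(1-y)^t+\sum_{r<y\le1}\bigl(q(1-y)\bigr)^t .
  \]
  All bases lie in $[0,p)$.  The largest element $y<1$ of $Y$
  satisfies $y/q\ge1$, because $y/q\in Y$.  Thus $y>r$, and $y$
  contributes a positive base.
\end{proof}

The two sequences that we compare are
\begin{equation}\label{eq:fg}
  f:=H-WR=M-\rho,\qquad g:=\cP f-\psi .
\end{equation}
By Lemmas~\ref{lem:apriori} and~\ref{lem:R},
\begin{equation}\label{eq:f-upper}
  |f(t)|\le\theta^te^{C\sqrt t}\qquad(t\ge1).
\end{equation}
Since $g(t)=\cP H(t)-(1+q^t)WR(t)$, we have
\begin{equation}\label{eq:g-M}
  g(t)=\cP M(t)-Wq^t+O(r^t).
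\end{equation}
For $t\ge1$ the Bellman equation becomes
\begin{equation}\label{eq:g-bellman}
  g(t)=(1+q^t)f(t)+\Omega_t-\bigl(H(t)-w_t\bigr),
\end{equation}
where
\[
  \Omega_t:=\sum_{j<t}P_t(j)\Bigl(H(j)-\max_{j\le s<t}w_s\Bigr)\ge0 .
\]

\begin{lemma}[Comparison]\label{lem:compare}
  Let $t\ge1$.  If $t$ is not a target, then $f(t+1)-f(t)\ge cr^t$.
  If $t$ is a target, then
  \[
    g(t)\ge(1+q^t)f(t)\qquad\text{and}\qquad
    g(t+1)\le(1+q^{t+1})f(t+1).
  \]
  In particular, these two inequalities hold whenever
  $f(t)\ge f(t+1)$.
\end{lemma}

\begin{proof}
  If $t$ is not a target, then $H(t)=H(t+1)$, and Lemma~\ref{lem:R}
  applies.  If $t$ is a target, then $H(t)=w_t$ and $\Omega_{t+1}=0$;
  now use~\eqref{eq:g-bellman}.
\end{proof}

\subsection{Counting sign changes}

By Lemma~\ref{lem:compare}, $g$ inherits every descent of $f$ through
zero.  On the other hand, $\cP$ cannot create sign changes.  We play
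these two facts against each other.

Let $S(\cdot)$ denote the number of sign changes of a sequence after
its zeros are deleted.  A matrix $K$ is \emph{totally nonnegative} if
all its minors are nonnegative.  Such a matrix satisfies
$S(Kx)\le S(x)$ for every real vector~$x$; see
\cite[Chapter~3]{Pinkus}.

\begin{lemma}\label{lem:descartes}
  Let $\chi(t)$ be a finite linear combination, with nonnegative
  coefficients, of sequences $\sigma^t$ with $0\le\sigma<p$.  Let $h$
  be supported on $[0,n]$, and put $u:=\chi+\cP h$.  Then
  \[
    S\bigl(1,u(0),u(1),\dots\bigr)\le S\bigl(1,h(0),\dots,h(n)\bigr).
  \]
\end{lemma}

\begin{proof}
  Let $K$ have the rows $(\chi(t),P_t(0),\dots,P_t(n))$ for
  $0\le t\le T$, with $T$ arbitrary.  It suffices to show that $K$ is
  totally nonnegative.  Then so is the block matrix
  $\operatorname{diag}(1,K)$, which we apply to
  $(1,1,h(0),\dots,h(n))$.

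  By linearity in the first column, and after rescaling rows and
  columns, we may take the rows to be
  $\bigl(a^t,\binom t0,\dots,\binom tn\bigr)$ with $0\le a<1$.  Let
  $U_{t,k}$ be the coefficient of $x^t$ in
  $x^k(1-ax)^{-1}(1-x)^{-k}$.  It is the total weight of the lattice
  paths from $(-t,0)$ to $(0,k)$ with steps $(1,0)$ and $(1,1)$, where
  horizontal steps at height~$0$ have weight~$a$ and all other steps
  have weight~$1$.  By the Lindstr\"om--Gessel--Viennot
  lemma~\cite{GV}, each minor of $U$ is the total weight of a set of
  families of disjoint paths, and so is nonnegative.  Comparing
  generating functions gives
  \[
    a^t=U_{t,0},\qquad \binom tj=U_{t,j}+(1-a)U_{t,j+1}.
  \]
  Our matrix is thus the product of $U$ with a nonnegative bidiagonal
  matrix.  The Cauchy--Binet formula finishes the proof.
\end{proof}

For $n\ge1$ define the truncations
\[
  g_n(t):=\sum_{j\le n}P_t(j)f(j)-\psi(t),\qquad
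  G_n(t):=p^{-t}g_n(t),\qquad D_n(t):=g_n(t+1)-pg_n(t),
\]
and put $G(t):=p^{-t}g(t)$.  Then $g_n=g$ on $[0,n]$, and $D_n(t)$ has
the sign of $G_n(t+1)-G_n(t)$.  Pascal's rule gives
\[
  D_n(t)=W\sum_i(p-\sigma_i)\sigma_i^t+q\sum_{j<n}P_t(j)f(j+1).
\]
Hence, by Lemma~\ref{lem:descartes},
\begin{equation}\label{eq:count}
  S\bigl(1,D_n(0),D_n(1),\dots\bigr)\le S\bigl(1,f(1),\dots,f(n)\bigr).
\end{equation}

\begin{definition}
  An index $m\ge1$ is a \emph{crossing} if $f(m)>0\ge f(m+1)$.
\end{definition}

By Lemma~\ref{lem:compare} every crossing $m$ is a target, and
\begin{equation}\label{eq:crossing}
  g_n(m)>0\ge g_n(m+1)\qquad\text{for all }n\ge m .
\end{equation}
For $n=m$ we use here that
$g_m(m+1)=g(m+1)-q^{m+1}f(m+1)\le f(m+1)$.

\begin{proposition}[Rule of signs]\label{prop:signs}\leavevmode
  \begin{enumerate}[\rm(i)]
  \item Let $m$ be a crossing and $n\ge m$.  Let $\nu$ be the number
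    of $j\in[m,n-1]$ for which exactly one of $f(j)$, $f(j+1)$ is
    positive.  Then $D_n(m)<0$, and $D_n$ has at most $\nu+1$ sign
    changes on $[m,\infty)$.
  \item For every $n\ge1$, the sequence $g_n$ has at most four sign
    changes on $[n,\infty)$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (i) Let $m$ be the $k$-th crossing.  The right-hand side
  of~\eqref{eq:count} is at most $2k+\nu$.  By~\eqref{eq:crossing},
  $D_n$ is negative at each of the first $k$ crossings, and positive
  somewhere between any two of them.  So $(1,D_n(0),\dots,D_n(m))$
  already has at least $2k-1$ sign changes.  At most $\nu+1$ remain.

  (ii) If there is no crossing $m\le n$, the right-hand side
  of~\eqref{eq:count} is at most~$2$.  Otherwise apply (i) to the last
  such crossing, for which $\nu\le2$.  In both cases $G_n$ consists of
  at most four monotone pieces on $[n,\infty)$.
\end{proof}

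\section{Absence of cancellation}\label{sec:cancel}

We show that the two main terms of~\eqref{eq:g-M} cannot nearly cancel
for more than a bounded number of consecutive~$t$.

\begin{proposition}\label{prop:regular}
  There are constants $d\in\mathbb N$ and $C_1$ such that any $d$
  consecutive, sufficiently large integers include an $s$ with
  $|g(s)|\ge s^{-C_1}q^s$.
\end{proposition}

Put $E(t):=\sum_jP_t(j)|f(j)|$.  We first prove a crude lower bound
on~$E$, then compare $g$ with~$E$, and finally improve the bound.

\begin{lemma}\label{lem:crude}
  There is $p_1>p$ such that $E(t)\ge p_1^t$ for all large~$t$.
\end{lemma}

\begin{proof}
  Let $F_n:=\max_{n\le j\le2n+2}|f(j)|$.  We claim that
  $F_n\ge e^{-C_2n}$ for some $C_2>0$ and all $n\ge2$.  If some
  $t\in[n,2n+1]$ is not a target, this follows from
  Lemma~\ref{lem:compare}.  Otherwise the same lemma gives
  $g(t)=(1+q^t)f(t)$, and hence $|g_{n-1}(t)|\le3F_n$, for
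  $t\in[n+1,2n+1]$.  Now $G_{n-1}(t)+p^{-t}\psi(t)$ is a polynomial
  in~$t$ of degree less than~$n$.  Taking the $n$-th difference over
  these $n+1$ points yields
  \[
    W\sum_i(\sigma_i/p)^{n+1}(1-\sigma_i/p)^n\le2^np^{-2n-1}\cdot3F_n .
  \]
  Some $\sigma_i$ lies in $(0,p)$, so the claim follows.

  Take $n=\lceil e^{-C_2-1}t/3\rceil$.  For large $t$ and
  $j\in[n,2n+2]$ we have
  $P_t(j)\ge p^t(t/j)^j\ge p^te^{(C_2+1)n}$.  Hence $E(t)\ge p^te^n$.
\end{proof}

\begin{lemma}\label{lem:nocancel}
  There is $d_0\in\mathbb N$ such that
  $\max_{0\le i\le d_0}|g(t-i)|\ge t^{-C}E(t)$ for all large~$t$.
\end{lemma}

\begin{proof}
  \emph{Step 1 (negligible indices).}  By Lemma~\ref{lem:crude} we can
  fix $\eta>0$ so small that
  $\PP(J_t\le\lceil\eta t\rceil)\le e^{-ct}E(t)$.  Put
  $\beta:=p^2\eta^2/2$.  Split $(\lceil\eta t\rceil,t]$ into at most
  $2/\varepsilon$ intervals $I=(n,n']$ of length at most
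  $\varepsilon t$.  Here $\varepsilon\le p\eta/2$ is fixed so small
  that
  \[
    P_t(j)\le e^{\beta t/2}P_t(j')\qquad(j,j'\in I)
  \]
  for large~$t$.  This is possible by~\eqref{eq:stirling} and the
  uniform continuity of~$\varphi$.  Put
  $\tau_I:=e^{-\beta t}\max_I|f|$.  Call $j$ \emph{negligible} if
  $j\le\lceil\eta t\rceil$, or if $j\in I$ and $|f(j)|\le\tau_I$.  The
  negligible indices in $I$ contribute at most $te^{-\beta t/2}E(t)$
  to $E(t)$.  As $f$ is bounded, all negligible indices together
  contribute at most $e^{-ct}E(t)$.

  \emph{Step 2 (few sign changes).}  For $s\in I=(n,n']$ we have
  $n-qs\ge p\eta t/2$.  So $\PP(J_s>n)\le e^{-\beta t}$, and
  $|g(s)-g_n(s)|\le\tau_I$.  Suppose that $a<b$ are successive
  non-negligible indices in $I$ with $f(a)>0>f(b)$.  Then
  $f(a)>f(a+1)$ and $f(b-1)>f(b)$.  Lemma~\ref{lem:compare} gives
  $g(a)>\tau_I$ and $g(b)<-\tau_I$, so $g_n(a)>0>g_n(b)$.  By
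  Proposition~\ref{prop:signs}(ii) there are at most two such pairs
  in~$I$.  Hence $f$ has at most $d_0:=\lceil12/\varepsilon\rceil$
  sign changes along all non-negligible indices in $[0,t]$.

  \emph{Step 3 (removing the signs).}  Choose
  $Q(j)=\pm\prod_i(j-x_i)$, with at most $d_0$ points
  $x_i\in(0,t)\cap(\mathbb Z+\frac12)$, such that $Q(j)f(j)>0$ at all
  non-negligible~$j$.  On the integers of $[0,t]$ we have
  $2^{-d_0}\le|Q|\le t^{d_0}$.  By Step~1,
  \[
    \sum_jP_t(j)Q(j)f(j)\ge2^{-d_0-1}E(t)
  \]
  for large~$t$.  Newton's formula gives
  $Q(j)=\sum_{i\le d_0}a_i\binom{t-j}{i}$ with $|a_i|\le(2t)^{d_0}$.
  Since $\binom{t-j}iP_t(j)=\binom tip^iP_{t-i}(j)$, the sum on the
  left equals
  \[
    \sum_{i\le d_0}a_i\binom tip^i\bigl(g(t-i)+\psi(t-i)\bigr).
  \]
  Finally, $\psi(t-i)=O(p^t)$ is exponentially smaller than $E(t)$ by
  Lemma~\ref{lem:crude}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
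  Let $\bar f(t)$ be the maximum of $|f|$ on $[t-d_0-1,t+1]$.  If some
  index in $[t-d_0-1,t]$ is not a target, then $\bar f(t)\ge cr^t$.
  Otherwise $g(s)=(1+q^s)f(s)$ on $[t-d_0,t]$, and
  Lemma~\ref{lem:nocancel} applies.  So for large~$t$,
  \[
    \bar f(t)\ge\min\bigl(cr^t,\,t^{-C}E(t)\bigr)>0,
    \qquad E(t)\ge ct^{-1/2}\,\bar f(\lfloor qt\rfloor).
  \]
  The second bound holds because $P_t(j)\ge ct^{-1/2}$ for
  $j=qt+O(1)$.  The ratio $r^{qt}/r^t$ grows exponentially.  Strong
  induction therefore gives $\bar f(t)\ge c'r^t$ for all large~$t$,
  where $c'>0$ is chosen to cover a finite initial range.

  Next, $P_t(j)r^j=q^t\binom tjr^j(1-r)^{t-j}\ge ct^{-1/2}q^t$ for
  $j=rt+O(1)$.  The bound on $\bar f(\lfloor rt\rfloor)$ thus gives
  $E(t)\ge ct^{-1/2}q^t$.  Apply Lemma~\ref{lem:nocancel} once more,
  and take $d=d_0+1$.
\end{proof}

\section{Location of the targets}\label{sec:location}

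Fix $d$ and $C_1$ as in Proposition~\ref{prop:regular}, and call $s$
\emph{regular} if $|g(s)|\ge s^{-C_1}q^s$.  Call a sequence a
\emph{valley} on an interval if it is first nonincreasing and then
nondecreasing there.  Between any two points, a valley is bounded
above by the larger of its values at these points.  Put
\[
  T(m):=\lfloor m/q-\sqrt m\log m\rfloor .
\]

We begin with three observations.  First, let $m$ be a large target
and $m<t\le T(m)+d$.  By Lemma~\ref{lem:apriori},
$\Omega_t\le\PP(J_t>m)z_{t-1}\le q^te^{-c\log^2m}$.
By~\eqref{eq:f-upper}, $\sup_{j>m}|f(j)|\le q^te^{-\sqrt m}$.  So
\eqref{eq:g-bellman} shows that
\begin{equation}\label{eq:after}
  g(t)\text{ and }g_m(t)\text{ both equal }
  -\bigl(H(t)-w_t\bigr)+O\bigl(q^te^{-c\log^2m}\bigr).
\end{equation}
As $H(t)\ge w_t$, it follows that
\begin{equation}\label{eq:negative}
  g(s)\le-s^{-C_1}q^s\qquad
  \text{for every regular }s\in(m,T(m)+d].
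\end{equation}
Second, at a large target $m$ itself, Lemma~\ref{lem:compare}
and~\eqref{eq:f-upper} give
\begin{equation}\label{eq:at}
  g(m)\ge-q^me^{-cm}.
\end{equation}
Third, let $m<m'$ be consecutive crossings, and let $b$ maximise $f$
on $(m,m']$.  Then $f(b)>0$ and $f(b)\ge f(b+1)$, so $g(b)>f(b)$.
Hence
\begin{equation}\label{eq:b}
  g_n(b)\ge g(b)-f(b)>0\qquad(m\le n<b).
\end{equation}

\subsection{Targets come in bounded clusters}

\begin{proposition}\label{prop:clusters}
  There are infinitely many crossings $m_1<m_2<\cdots$.  For large $k$
  we have $m_{k+1}>T(m_k)$, and
  \begin{equation}\label{eq:gap}
    g(t)<0,\qquad H(t)-w_t\ge m_k^{-C}q^t
    \qquad\bigl(m_k+d<t\le T(m_k)\bigr).
  \end{equation}
  Every large target lies within distance $d$ of a crossing.
\end{proposition}

\begin{proof}
  \emph{Step 1 (infinitely many crossings).}  Suppose not.  Then the
  right-hand side of~\eqref{eq:count} is bounded in~$n$, so $G$ is
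  eventually monotone.  By~\eqref{eq:negative} and
  Lemma~\ref{lem:targets}, $G$ is unbounded below.  So it is
  eventually negative and nonincreasing.  For a large target $m$ and a
  regular $s\in[m-d,m)$ we obtain
  $G(m)\le G(s)\le-s^{-C_1}(q/p)^s$.  This contradicts~\eqref{eq:at}.

  \emph{Step 2 (the stretch after a crossing).}  Let $m=m_k$ be large.
  By Proposition~\ref{prop:signs}(i) with $n=m$ and $\nu=0$, the
  sequence $G_m$ is a valley on $[m,\infty)$.  Each $t\in(m+d,T(m)]$
  lies between regular points $s_1\in[t-d,t)$ and $s_2\in(t,t+d]$.  By
  \eqref{eq:after} and~\eqref{eq:negative},
  \[
    G_m(t)\le\max\bigl(G_m(s_1),G_m(s_2)\bigr)\le-m^{-C}(q/p)^t .
  \]
  Now \eqref{eq:after} gives~\eqref{eq:gap}.  Since also
  $g_m(m+1)\le0$, we have $g_m\le0$ on all of $(m,T(m)]$.  So
  $m_{k+1}>T(m)$ by~\eqref{eq:b}.

  \emph{Step 3 (no targets in between).}  Put $m'=m_{k+1}$.
  By~\eqref{eq:gap} it remains to exclude a target $a$ with
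  $T(m)<a<m'-d$.  Apply Proposition~\ref{prop:signs}(i) with $n=m'$
  and $\nu=2$.  The sequence $D_{m'}$ is negative at both $m$
  and~$m'$, so it has at most two sign changes between them.  Thus, on
  $[m,m']$, the sequence $G$ is a valley followed by a nonincreasing
  piece.  On that last piece $G\ge G(m')>0$.

  Take regular points $s_1\in[a-d,a)$ and $s_2\in(a,a+d]$.  Applying
  \eqref{eq:negative} to the target $a$ gives $G(s_2)<0$, so $G$ is a
  valley on $[m,s_2]$.  As $G(m+1)\le0$, we get $G(s_1)\le0$.  Both
  points being regular,
  \[
    G(a)\le\max\bigl(G(s_1),G(s_2)\bigr)\le-a^{-C}(q/p)^a .
  \]
  This again contradicts~\eqref{eq:at}.
\end{proof}

For large~$k$, let $N_k$ from now on denote the smallest target in
$[m_k-d,m_k+d]$, and put $\mu_k:=M(N_k)$.  Section~\ref{sec:shape}
will show that these numbers are the large peaks, so this notation
agrees with Theorem~\ref{thm:main} up to a shift of the index.  Note
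that
\begin{equation}\label{eq:flat}
  M(j)=\mu_k\qquad(m_{k-1}+d<j\le N_k).
\end{equation}

\subsection{The height of a cluster}

After $m_k$ the sequence $w$ has the deficit~\eqref{eq:gap}, and by
time $N_{k+1}$ this deficit has been made up.  The rule of signs shows
that the earlier clusters cannot account for the recovery.  So the
cluster at $m_k$ must be high.

\begin{proposition}\label{prop:height}
  We have $\mu_k=\theta^{m_k}e^{o(m_k)}$.
\end{proposition}

\begin{proof}
  The upper bound is in Lemma~\ref{lem:apriori}.  Write $m=m_k$, and
  let $n$ be the last index below $m$ with $f(n)\le0$.  Then $f\le0$
  on $(m_{k-1},n]$ and $f>0$ on $(n,m]$.

  \emph{Step 1 (discarding the past).}  Apply
  Proposition~\ref{prop:signs}(i) to the crossing $m_{k-1}$, with
  $\nu=1$.  It shows that $G_n$, on $[m_{k-1},\infty)$, is a valley
  followed by at most one nonincreasing piece.  By \eqref{eq:crossing}
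  and~\eqref{eq:b}, $g_n(m_{k-1}+1)\le0<g_n(b)$ for some $b\in(n,m]$.
  Furthermore,
  \[
    g_n(m+1)\le g(m+1)-q^{m+1}f(m+1)\le f(m+1)\le0 .
  \]
  So the last piece has begun by time $m+1$, and $g_n(t)\le0$ for all
  $t>m$.  That is,
  \[
    g(t)\le\sum_{j>n}P_t(j)f(j)\le\sum_{j>n}P_t(j)M(j)\qquad(t>m).
  \]

  We check that $M(n+1)\le C\mu_k$.  If $n\ge m_{k-1}+d$, this follows
  from~\eqref{eq:flat}.  Otherwise $j:=m_{k-1}+d+1$ satisfies
  $f(j)>0$, and $M(n)\le\rho(n)\le C\rho(j)<CM(j)=C\mu_k$.
  Consequently
  \begin{equation}\label{eq:g-upper}
    g(t)\le C\mu_k\,\PP(J_t\le m+d)+\mu_{k+1}\qquad(t>m).
  \end{equation}

  \emph{Step 2 (making up the deficit).}  On $(m+d,N_{k+1}]$ the
  sequence $H$ is constant and $f=\mu_{k+1}-\rho$.  Put
  \[
    y_t:=\min_{m+d<s\le t}\bigl(H(s)-w_s\bigr),\qquad
    \omega_t:=\PP(m+d<J_t<t).
  \]
  For $T(m)<t\le N_{k+1}$ we have $\Omega_t\ge\omega_ty_{t-1}$.  So
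  \eqref{eq:g-bellman} and~\eqref{eq:g-upper} give
  \[
    y_t\ge\omega_ty_{t-1}-C\mu_k\,\PP(J_t\le m+d)-Cr^t .
  \]
  By~\eqref{eq:gap}, $N_{k+1}>T(m)$ and $y_{T(m)}\ge m^{-C}\theta^m$,
  while $y_{N_{k+1}}=0$.  Iterating, and using
  $\sum_t\PP(J_t\le m+d)\le Cm$, we get
  \[
    m^{-C}\theta^m\prod_{t>T(m)}\omega_t\le Cm\mu_k+Cr^m .
  \]
  For $T(m)<t\le m/q+\sqrt m\log m$, Stirling's formula gives
  $\omega_t\ge P_t(m+d+1)\ge e^{-C\log^2m}$.  The sum of $1-\omega_t$
  over all larger $t$ tends to zero by Hoeffding's inequality.  So the
  product is at least $\exp(-C\sqrt m\log^3m)$.  Since $r<\theta$, the
  lower bound on $\mu_k$ follows.
\end{proof}

\subsection{The ratio of consecutive clusters}

\begin{proposition}\label{prop:ratio}
  We have $m_{k+1}\le\lambda m_k+O(\sqrt{m_k})$ and
  $m_{k+1}/m_k\to\lambda$.
\end{proposition}

\begin{proof}
  At $t=m_{k+1}$ we have $g(t)>0$ and $\mu_{k+1}=o(q^t)$.  By
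  \eqref{eq:g-M} and Lemma~\ref{lem:apriori},
  \[
    cq^t\le e^{C\sqrt t}\sum_{j\le m_k+d}\theta^jP_t(j).
  \]
  So $\varphi(j/t)\ge-Ct^{-1/2}$ for some $j\le m_k+d$,
  by~\eqref{eq:stirling}.  By concavity,
  $\varphi(\alpha)\le\varphi'(1/\lambda)(\alpha-1/\lambda)$.  Hence
  $m_k/t\ge1/\lambda-Ct^{-1/2}$, which gives the first claim.

  Every limit point $\xi$ of $m_{k+1}/m_k$ therefore lies in
  $[1/q,\lambda]$.  For $m_{k+1}+d<t\le T(m_{k+1})$ we have $g(t)<0$,
  so $\mu_kP_t(N_k)\le\cP M(t)\le Cq^t$.  By
  Proposition~\ref{prop:height} and~\eqref{eq:stirling}, this forces
  $\varphi\le0$ on $[q/\xi,1/\xi]$.  But $\varphi>0$ on
  $(1/\lambda,q)$, so $\xi=\lambda$.
\end{proof}

\section{Shape of the value sequence between two peaks}\label{sec:shape}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $N=N_k$ with $k$ large.  We use $z_t$ and $B_t$
  from~\eqref{eq:z} with $m=N$, and put
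  \[
    e_t:=q^tw_N-B_t,\qquad \pi_t:=\PP(J_t\le N),\qquad
    \kappa_t:=\PP(N+1<J_t<t).
  \]
  All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in the
  stated range of~$t$.  Fix $\xi,\xi'$ with
  $1/q<\xi<1/r<\xi'<\lambda$.

  \emph{Step 1 (the dip).}  We have $B_t=\cP h(t)$, where
  $h:=\max(H-w_N,0)$ is nonincreasing and vanishes beyond
  $m_{k-1}+d=(1/\lambda+o(1))N$.  Also
  \[
    B'_t:=B_t-B_{t+1}=q\sum_jP_t(j)\bigl(h(j)-h(j+1)\bigr).
  \]
  Since $1/\lambda<r$, formula~\eqref{eq:ratio} provides a constant
  $\gamma<q$ with $B_{t+1}\le\gamma B_t$ and
  $0\le B'_{t+1}\le\gamma B'_t$ for $t\ge N$.  From
  $e_{N+1}=z_{N+1}\ge0$ we obtain
  \begin{equation}\label{eq:B}
    B_t\le(\gamma/q)^{t-N-1}q^tw_N\quad(t>N),\qquad
    z_t\ge e_t\ge cq^t\quad(t\ge N+2).
  \end{equation}

  Put $t_0:=N+\lceil\sqrt N\rceil$.  For $N<t\le t_0+1$, equation
  \eqref{eq:z} and Lemma~\ref{lem:apriori} give $z_t=e_t+o(q^t)$.
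  Thus
  \[
    w_{t+1}-w_t=q^t\bigl(pw_N-q^{-t}B'_t+o(1)\bigr)
    \qquad(N<t\le t_0).
  \]
  Let $N+\ell_k$ be the first $t>N$ at which this increment is
  nonnegative.  By~\eqref{eq:B}, $\ell_k$ is at most a constant
  $\ell_0$.  The quantity $q^{-t}B'_t$ shrinks by a factor of at most
  $\gamma/q<1$ in each step, so all later increments up to $t_0$ are
  positive.

  We have $z_{N+\ell}\le2q^{N+\ell}$ for every fixed $\ell$ and
  large~$k$.  In view of~\eqref{eq:B}, we can fix $\ell>\ell_0+1$ such
  that $z_{N+\ell}<z_s$ for $N+2\le s<N+\ell$.  Consequently, if
  $t\ge N+\ell$ and $w$ is strictly increasing on $[N+\ell,t]$, then
  \begin{equation}\label{eq:collapse}
    w_s<w_t\quad(N+2\le s<t),\qquad
    z_{t+1}\ge e_{t+1}+\kappa_{t+1}z_t .
  \end{equation}
  The second inequality follows from the first and~\eqref{eq:z}.

  \emph{Step 2 (the rise up to $\xi N$).}  By~\eqref{eq:z-upper},
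  \begin{equation}\label{eq:increment}
    w_t-w_{t-1}\ge\pi_tz_{t-1}-q^tw_N .
  \end{equation}
  We show by induction that
  \begin{equation}\label{eq:claim}
    \pi_tz_{t-1}>q^tw_N
  \end{equation}
  for $t_0\le t\le\xi N$.  It holds at $t_0$, because $\pi_{t_0}\to1$
  and $z_{t_0-1}\sim q^{t_0-1}w_N$.  Suppose that it holds on
  $[t_0,t]$.  Then \eqref{eq:collapse} and~\eqref{eq:B} give
  \[
    \pi_tz_t\ge\pi_te_t+\kappa_tq^tw_N\ge(1-o(1))\,q^tw_N,
  \]
  since $\pi_t+\kappa_t=1-O(N^{-1/2})$.  The ratio $\pi_{t+1}/\pi_t$
  is the mean of~\eqref{eq:ratio} under the law of $J_t$ given
  $J_t\le N$.  Fix $\alpha\in(r,1/\xi)$.  As $N\ge t/\xi$ and
  $\alpha<1/\xi<q$, this law gives mass $o(1)$ to $[0,\alpha t]$.  So
  $\pi_{t+1}/\pi_t\ge p/(1-\alpha)-o(1)$.  Since $p/(1-\alpha)>q$, we
  obtain~\eqref{eq:claim} at $t+1$.

  \emph{Step 3 (the rise up to $\xi'N$).}  For $t>m_k+d+1$,
  Proposition~\ref{prop:height} gives
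  $z_{t-1}\ge\mu_k-\mu_{k+1}=\theta^Ne^{o(N)}$.  Hence,
  by~\eqref{eq:stirling},
  \begin{equation}\label{eq:gain}
    \pi_tz_{t-1}\ge q^t\exp\bigl(t\varphi(N/t)-o(N)\bigr)
    \qquad(N/q\le t\le\lambda N).
  \end{equation}
  As $\varphi$ is positive on $[1/\xi',1/\xi]$, the
  inequality~\eqref{eq:claim} holds for $\xi N\le t\le\xi'N$ as well.

  \emph{Step 4 (the rise ends at $N_{k+1}$).}  Let $a$ be the first
  index $\ge\lfloor\xi'N\rfloor$ with $w_{a+1}\le w_a$.  Then
  $a\le N_{k+1}$, because $N_{k+1}$ is a target larger than $\xi'N$.
  Put $\tilde h(j):=\max_{j\le s\le a}w_s-w_a$ for $j\le a$, and
  $\tilde h(j):=0$ for $j>a$.  By~\eqref{eq:collapse}, $\tilde h$
  vanishes beyond $N+1$.  By~\eqref{eq:bellman},
  \[
    \cP\tilde h(a+1)-q^{a+1}w_a=w_{a+1}-w_a\le0 .
  \]
  Since $(N+1)/a<r$, formula~\eqref{eq:ratio} shows that
  $\cP\tilde h(t)\le q^tw_a$ for all $t>a$.  Induction on $t>a$ now
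  gives $w_t\le\cP\tilde h(t)+(1-q^t)w_a\le w_a$.  So $a$ is a target,
  and $a=N_{k+1}$.

  This proves~(ii), and shows that the large peaks are exactly the
  numbers~$N_k$.  The first claim of~(iii) is contained
  in~\eqref{eq:B}.

  \emph{Step 5 (the error terms).}  Let
  $t_1:=\lceil N/q+C\sqrt N\rceil$, with $C$ so large that
  $\kappa_t\ge\frac12$ for $t>t_1$.  Hoeffding's inequality gives
  $\sum_{t>t_1}(1-\kappa_t)=O(\sqrt N)$.  By \eqref{eq:B}
  and~\eqref{eq:collapse},
  \[
    \mu_k\ge z_{N_{k+1}}\ge cq^{t_1}\prod_{t>t_1}\kappa_t
    \ge\theta^Ne^{-C\sqrt N}.
  \]
  With Lemma~\ref{lem:apriori} this completes~(iii).

  At $t=m_{k+1}+1$ we have $g(t)\le0$, so $\mu_kP_t(N)\le Cq^t$, and
  therefore $\varphi(N/t)\le CN^{-1/2}$.  Since $N/t\to1/\lambda$ and
  $\varphi'(1/\lambda)>0$, we get $t\ge\lambda N-O(\sqrt N)$.  With
  Proposition~\ref{prop:ratio} this gives
  $N_{k+1}/(\lambda N_k)=1+O(N_k^{-1/2})$.  The errors decay
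  geometrically.  So $N_k\lambda^{-k}$ converges to some $A>0$, with
  error $O(\lambda^{-k/2})$.  This is~(i).

  \emph{Step 6 (the rate of convergence).}  Note that
  $p+q^{1+1/q}=p+q\theta\in(q,1)$.  It suffices to
  prove~\eqref{eq:rate} with $w_t-w_{t-1}$ in place of $w_t-W$.  We
  always have $w_t-w_{t-1}\ge-q^t$.  For $N<t\le N/q$,
  Lemma~\ref{lem:apriori} gives
  $w_t-w_{t-1}\le z_{t-1}\le q^te^{C\sqrt t}$.  For
  $N/q<t\le N_{k+1}$, the same lemma and~\eqref{eq:collapse} give
  \[
    w_t-w_{t-1}\le\sum_{j\le N+1}P_t(j)\bigl(M(j)+z_{t-1}\bigr)
    \le e^{C\sqrt t}\sum_jP_t(j)\theta^j=e^{C\sqrt t}(p+q\theta)^t .
  \]
  Conversely, let $\alpha^*\in(1/\lambda,q)$ maximise~$\varphi$.
  Summing~\eqref{eq:stirling} over $j$ shows that
  $qe^{\varphi(\alpha^*)}=p+q\theta$.  At
  $t=\lfloor N/\alpha^*\rfloor$, the bounds \eqref{eq:increment}
  and~\eqref{eq:gain} yield
  $w_t-w_{t-1}\ge(p+q\theta)^te^{-o(t)}$.
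\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:play}]
  A strategy is optimal if and only if, in every position $(n,j)$, it
  chooses a maximiser of $w$ on $[j,n-1]$.

  (i) Put $b:=\min(N^+,n-1)$.  Since $N^+$ is a target, there is a
  maximiser in $[j,b]$.  On $[N^-,N^+]$ the sequence $w$ is a valley,
  so $j$ or $b$ is a maximiser.  If $j\ge N^-+2$ and $n>N^-+\ell$,
  then $b$ is a maximiser by~\eqref{eq:collapse}.

  (ii) An optimal move that sets aside more than one coin leads to a
  state $m$ with $w_m\ge w_{m+1}$.  By Theorem~\ref{thm:main} there
  are $O(\log n)$ such states below~$n$, and no state is visited
  twice.

  (iii) By symmetry assume $p<p'$, and let $N'_k$ be the peaks
  for~$p'$.  Consider the position $n=N'_{k+1}+1$, $j=N'_k+2$ with $k$
  large.  For $p'$ the only optimal move keeps $n-1$ coins,
  by~\eqref{eq:collapse}.  By Lemma~\ref{lem:phi},
  $\lambda(p)<\lambda(p')$, so $[j,n-3]$ contains a peak for~$p$.  By
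  Theorem~\ref{thm:main}(iii), moving to this peak is strictly better
  for $p$ than keeping $n-1$ coins.
\end{proof}

\section{Numerical values for \texorpdfstring{$p<\frac12$}{p<1/2}}
\label{sec:numerics}

The numbers in this section are illustrations and are not used in the
proofs.  Table~\ref{tab:lambda} gives approximate values of~$\lambda$.
Since $\lambda>1/r=q/(q-p)$, the ratio tends to infinity as
$p\uparrow\frac12$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$p$ & $1/6$ & $1/4$ & $1/3$ & $0.42$ & $0.45$\\
\midrule
$\lambda(p)$ & $1.30$ & $1.70$ & $2.67$ & $6.97$ & $13.25$\\
\bottomrule
\end{tabular}
\caption{The limiting ratio of consecutive peaks.}\label{tab:lambda}
\end{table}

The reference sequence also accounts for the long initial decrease
observed in~\cite{Pf} at $p=\frac14$.  In this case the bases $1-y$
in~\eqref{eq:R} are
\[
  1,\ \tfrac23,\ \tfrac59,\ \tfrac{11}{27},\ \tfrac13,\ \tfrac29,\
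  \tfrac{17}{81},\ \tfrac19,\ \tfrac2{27},\ 0 .
\]
Table~\ref{tab:R} divides the values in \cite[Table~1]{Pf} by $R(n)$.
In this range $w_n$ is almost proportional to the decreasing sequence
$R(n)$.  This is the kind of cancellation that
Section~\ref{sec:cancel} excludes for large~$n$.

\begin{table}[h]
\centering
\small
\begin{tabular}{lcccccc}
\toprule
$n$ & $1$ & $2$ & $3$ & $5$ & $10$ & $20$\\
\midrule
$w_n$ & $0.2500000$ & $0.1562500$ & $0.1166992$ & $0.0878291$
  & $0.0746202$ & $0.0731592$\\
$w_n/R(n)$ & $0.0698276$ & $0.0729649$ & $0.0731923$ & $0.0731350$
  & $0.0731366$ & $0.0731366$\\
\bottomrule
\end{tabular}
\caption{The value sequence against the reference sequence at
  $p=\frac14$.}\label{tab:R}
\end{table}

\section{Discussion}\label{sec:discussion}

Together with~\cite{Pf}, our results describe optimal play with many
coins for every $p\in(0,1)$.  For $p\ge\frac12$ one follows \One.  For
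$p<\frac12$ one follows \One{} in all but logarithmically many rounds,
and uses the other rounds to jump along an almost geometric sequence
of states.  Two sets of questions remain.

\emph{(a) The initial phase.}  We give no formula for~$A$ and no
explicit bound on the point from which Theorem~\ref{thm:main} applies.
We do not know whether every peak, including the first few, is a
target.  It would also be interesting to know whether the dependence
of the strategy on $p$ makes $W$ nondifferentiable on a dense subset
of $(0,\frac12)$.

\emph{(b) Other objectives.}  The informal argument
for~\eqref{eq:lambda} applies equally to the expected number of heads,
and to Breitner's dice with $p=\frac16$.  Our proof does not.  It uses
that the remainder $\psi$ in Lemma~\ref{lem:R} has only positive
coefficients.  If a round without heads is penalised instead of ending
the game, the same construction produces coefficients of both signs.
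We expect the ratio $\lambda$ to govern those games too, at least for
typical~$p$, and leave this open.

\end{document}
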